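\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Sd}{\mathbb S^d}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\lle}{\preccurlyeq}
\newcommand{\gge}{\succcurlyeq}
\newcommand{\tO}{\widetilde O}
\newcommand{\wh}{\widehat}

\title[Variance estimation with sharp-edged errors]{Minimax Exponents for Variance Function Estimation on the Sphere with a Rough Mean and Sharp-Edged Errors}
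\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much a favourable error law can speed up the estimation of a variance function on $\Sd$, $d\ge2$. The design is uniform, the errors are i.i.d.\ and independent of it, and the mean and the variance have known H\"older smoothness $\alpha$ and $\beta$. Put $s=\min(\alpha,\beta)$ and $\cR(a)=\frac{\beta}{2\beta+d}\cdot\frac{2s+d}{as+d}$. We prove that, up to logarithms, no error law allows an $L^p$ rate faster than $N^{-\cR(0)}$, and that a known two-point law attains this rate. For known standardized Beta$(a,a)$ errors, $0<a<2$, the minimax exponent is $\cR(a)$. The same exponent is minimax for the normalized variance function when the law is unknown, bounded, and has mass at least of order $t^a$ within distance $t$ of each endpoint. For the variance function itself, the exponent over this class of laws is $\min\{\cR(a),1/2,4s/(2as+d)\}$, provided that $s<1$ or $s\ge d/4$. This proviso always holds when $d\le4$.\\
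\textbf{Keywords:} Variance function, Spherical data, Irregular errors, Boundary regression, Minimax lower bounds.\\
\textbf{2010 MSC:} 62G08, 62G20, 62C20
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Measurements indexed by directions, such as sky surveys and global climate records, often have a noise level that depends on the location. The usual model for such data is
\begin{equation}\label{eq:model}
Y_i=g(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,N,
\end{equation}
where the $X_i$ are uniform on $\Sd$ and the $\varepsilon_i$ are standardized i.i.d.\ errors. The target is the variance function $V=\sigma^2$, and the mean $g$ is a nuisance.

Durastanti and Shevchenko \cite{DS} estimate $V$ by needlet thresholding under sub-Gaussian errors. If $g$ and $V$ have H\"older smoothness $\alpha$ and $\beta$, their rate is $(N/\log N)^{-s/(2s+d)}$, where $s=\min(\alpha,\beta)$. Their lower bound \cite[Theorem 4.3]{DS} is stated for sub-Gaussian errors, but its proof also assumes finite Fisher information. This excludes uniform and two-point errors, which are among the simplest sub-Gaussian laws. We ask how far the rate can be improved without that assumption.

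The effect of the mean on variance estimation has mostly been studied for Gaussian errors, or in the worst case over a moment class. Wang, Brown, Cai and Levine \cite{WBCL} and Cai, Levine and Wang \cite{CLW} treat grid designs. Shen, Gao, Witten and Han \cite{SGWH} treat random designs on the line. Constant variances under rough multivariate designs are the subject of \cite{AL,DMRW}. The rates for variance functions in this literature are never faster than $N^{-\beta/(2\beta+d)}$, and on the line the mean ceases to matter once $\alpha\ge\beta/(4\beta+2)$.

A separate literature concerns errors that have mass of order $t^a$ within distance $t$ of an endpoint, with $a<2$. A support boundary of smoothness $s$ can then be estimated at the rate $N^{-s/(as+d)}$; see \cite{HVK,MW,JMR,DNS}. In model \eqref{eq:model} with bounded errors, $\sigma$ is proportional to the gap between two boundaries, so it inherits this rate up to a normalizing constant. That argument ignores the fact that the gap may be much smoother than either boundary. The closest results that we know concern a linear functional of one boundary. For $a=d=1$ and $s\le1$, its minimax rate is $N^{-(s+1/2)/(s+1)}$; see Korostelev and Tsybakov \cite{KT}, Gayraud \cite{Gay}, and Rei{\ss} and Selk \cite{RS}. The noiseless analogue is Bakhvalov's rate $N^{-s/d-1/2}$ for randomized integration \cite{Bak}.

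We show that, for $d\ge2$, the variance function is governed by the exponent
\begin{equation}\label{eq:R}
\cR(a)=\frac{\beta}{2\beta+d}\cdot\frac{2s+d}{as+d}.
\end{equation}
The results hold over H\"older balls, for every $L^p$ loss, and up to logarithmic factors.
\begin{enumerate}
\item For \emph{every} error law with mean zero and unit variance, even a known one, the minimax risk is at least $N^{-\cR(0)}$. A known two-point law attains this bound.
\item For a known law with two edges of order $a\in(0,2)$, such as the standardized Beta$(a,a)$ law, the minimax exponent is $\cR(a)$. It is smaller than the known-mean exponent whenever $\alpha<\beta$.
\item If the law is unknown and only satisfies lower bounds on its two edge masses, the minimax exponent for $V/\int V$ is still $\cR(a)$. For $V$ itself it is $\min\{\cR(a),1/2,4s/(2as+d)\}$, provided that $s<1$ or $s\ge d/4$.
\end{enumerate}
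The case $\alpha\ge\beta$ of the first two statements is essentially boundary regression. The new case is $\alpha<\beta$, where $\cR(a)$ strictly exceeds both $\beta/(2\beta+d)$ and $s/(as+d)$.

For the lower bound we reveal the errors that fall near a singularity of their law. We then absorb a change of $\sigma$ at those observations into a Gaussian random mean, by interpolation. For the upper bound we correct two boundary estimators by ratios of Laplace transforms, in which the unknown error law cancels.

\subsubsection*{Plan of the paper}
Section~\ref{sec:back} gathers the tools from approximation theory. Section~\ref{sec:frame} describes the error classes and the estimator. Section~\ref{sec:rates} states the upper and lower bounds, and Section~\ref{sec:ex} evaluates them in an example. All proofs are in Section~\ref{sec:proofs}.

\section{Background and preliminary results}\label{sec:back}

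\subsubsection*{Notation}
Throughout, $d\ge2$, $\mathrm dx$ is the uniform probability measure on $\Sd$, and $|x-y|$ is the distance in $\mathbb R^{d+1}$. The sample size $N$ is large. We write $A\lesssim B$ if $A\le CB$, and
\[
A\lle B\quad\text{if}\quad A\le C(\log N)^CB,
\]
where $C$ depends only on the fixed parameters of the model. The notation $A\simeq B$ means $A\lesssim B\lesssim A$, and $A=\tO(B)$ means $|A|\lle B$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $C\exp(-c\log^2N)$. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$.

\subsection{Localized kernels and H\"older spaces}
For $t>0$, let $C^t=B^t_{\infty,\infty}(\Sd)$, with norm
\[
\|f\|_{(t)}=\|f\|_\infty+\sup_{\ell\ge1}\ \ell^t\inf_{\deg P\le\ell}\|f-P\|_\infty .
\]
We use three standard facts; see \cite{NPW,DX,Tri}.
\begin{itemize}
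\item[(P1)] The needlet low-pass kernel $K_\ell(x,y)$ has degree at most $2\ell$ and reproduces polynomials of degree at most $\ell$. It satisfies $|K_\ell|\lesssim\ell^d$ and $\sup_x\int|K_\ell(x,y)|\dd y\lesssim1$. Hence $\|K_\ell f-f\|_\infty\lesssim\ell^{-t}\|f\|_{(t)}$.
\item[(P2)] There is a set of $O(\ell^d)$ points on which the modulus of every polynomial of degree at most $\ell$ reaches half of its maximum.
\item[(P3)] In local charts, $C^t$ is the H\"older--Zygmund space. It is an algebra and is stable under smooth composition. On a small cap of radius $h$, a function $f\in C^t$ is within $Ch^t\|f\|_{(t)}$ of a polynomial of degree at most $\lfloor t\rfloor$ in normal coordinates. If $h\le1$ and $|\nabla^jf|\le h^{-j}$ for $0\le j\le\lfloor t\rfloor+1$, then $\|f\|_{(t)}\lesssim h^{-t}$.
\end{itemize}

\subsection{Extrapolation of Laplace transforms}
We shall recover derivatives at zero from noisy values on an interval. Put $k_N=\lceil\log^2N\rceil$.

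\begin{lemma}[Extrapolation]\label{lem:extra}
Let $\Lambda>0$ and $\iota\in\{1,2\}$. There is a signed measure $\nu_{\iota,\Lambda}$ on $[0,\Lambda]$, supported on at most $k_N+2$ points and of total variation at most $(2k_N^2/\Lambda)^\iota$, such that
\[
\Big|\int f\dd\nu_{\iota,\Lambda}-f^{(\iota)}(0)\Big|\le2^{-k_N}\Big(\frac{2k_N^2}{\Lambda}\Big)^\iota\sup_{|z|\le2\Lambda}|f(z)|
\]
for every $f$ holomorphic near the disc $|z|\le2\Lambda$.
\end{lemma}

The factor $2^{-k_N}$ is smaller than every power of $N$. Polynomial approximation is combined with empirical Laplace transforms in \cite{CDRV}, for a one-sided contamination problem.

\section{Statistical framework and estimation procedure}\label{sec:frame}

\subsection{The stochastic model}
In \eqref{eq:model}, the $X_i$ are i.i.d.\ uniform. The $\varepsilon_i$ are i.i.d.\ and independent of the design, and their law $F$ has mean zero and variance one. Fix $\alpha,\beta>0$ and $0<v_0<1<R$, and let
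\[
\Theta=\{(g,V):\ \|g\|_{(\alpha)}\le R,\ \|V\|_{(\beta)}\le R,\ V\ge v_0\},\qquad s=\min(\alpha,\beta).
\]
This is the H\"older case of the class in \cite[Section 3.2]{DS}. We consider both $V$ and its \emph{shape} $V^\circ=V/\int V$. The shape is all that is needed to weight the observations in a regression. For $T\in\{V,V^\circ\}$ and a set $\mathcal F$ of error laws, define
\[
\cL_{N,p}(T;\mathcal F)=\inf_{\wh T}\ \sup_{F\in\mathcal F}\ \sup_{(g,V)\in\Theta}\big(\E\|\wh T-T\|_p^p\big)^{1/p},\qquad 1\le p<\infty.
\]
For $p=\infty$ the risk is $\E\|\wh T-T\|_\infty$. A known law corresponds to $\mathcal F=\{F\}$.

\subsubsection*{Errors with two sharp edges}
For $0\le a<2$ and $c_0>0$, let $\cE_a=\cE_a(c_0)$ consist of the standardized laws of the form $\varepsilon=D(\xi-\E\xi)$, where $D>0$, $\xi\in[0,1]$ and
\begin{equation}\label{eq:edge}
\PP(\xi\le t)\ge c_0t^a,\qquad\PP(\xi\ge1-t)\ge c_0t^a,\qquad0<t\le1.
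\end{equation}
No density is required. Condition \eqref{eq:edge} bounds $\Var\xi=D^{-2}$ from below, so these laws are uniformly bounded and hence sub-Gaussian. For $F\in\cE_a$ the model reads
\begin{equation}\label{eq:band}
Y_i=L(X_i)+W(X_i)\xi_i,\qquad W=D\sigma,\quad L=g-W\,\E\xi,\quad U=L+W.
\end{equation}
By (P3), $W\simeq1$ and $\|W\|_{(\beta)}+\|L\|_{(s)}+\|U\|_{(s)}\lesssim1$. We write
\[
\varphi_-(\lambda)=\E e^{-\lambda\xi},\qquad\varphi_+(\lambda)=\E e^{-\lambda(1-\xi)}.
\]

\subsubsection*{A bound on the singularity of a law}
For $0\le a\le2$, we say that $F$ satisfies $(\mathrm S_a)$ if, for all small $\delta>0$, it is a sum $F=F_\delta+f_\delta(y)\dd y$ of two nonnegative measures, where $\sqrt{f_\delta}$ is locally absolutely continuous and
\begin{equation}\label{eq:split}
\int(1+y^2)\dd F_\delta\le C\delta^a,\qquad\int(1+y^2)\big((\sqrt{f_\delta})'\big)^2\dd y\le C\delta^{a-2}.
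\end{equation}
Every standardized law satisfies $(\mathrm S_0)$, with $f_\delta=0$ and $C=2$. Laws with finite Fisher information for location and scale satisfy $(\mathrm S_2)$.

For $0<a<2$, we say that $F$ has \emph{two edges of order $a$} if it has a $C^1$ density $f$ on a bounded open interval, with $f\simeq t^{a-1}$ and $|f'|\lesssim t^{a-2}$ at distance $t$ from the nearest endpoint. Such a law belongs to $\cE_a$ for small $c_0$. It also satisfies $(\mathrm S_a)$: take $f_\delta=\chi^2f$ with $\chi=\min\{1,(t/\delta-1)_+\}$. The standardized Beta$(a,a)$ law is an example, and $a=1$ gives uniform errors. By convention, Beta$(0,0)$ is the uniform law on $\{0,1\}$.

\subsubsection*{Three scales}
Put
\begin{equation}\label{eq:scales}
\delta=N^{-s/(as+d)},\qquad N_*=N\delta^{a-2}=N^{(2s+d)/(as+d)},\qquad r_N=N_*^{-\beta/(2\beta+d)}=N^{-\cR(a)}.
\end{equation}
Here $\delta$ is the accuracy for one boundary, and $N_*$ acts as an effective sample size. We shall use
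\[
N\delta^a=\delta^{-d/s},\qquad \delta^{1+d/(2s)}=N_*^{-1/2}\le r_N\le\delta .
\]

\subsection{Estimation procedure}\label{sec:est}
Assume $F\in\cE_a$. Split the sample into a fixed number of batches of size $n\simeq N$, each of which is used once. A quantity that is undefined for the observed data is set to zero.

\subsubsection*{Step 1: Pilot estimation of the boundaries}
Cover the sphere by $O(h^{-d})$ caps of radius $h=\delta^{1/s}\log N$. Identify each cap with the unit ball $\mathbb B\subset\mathbb R^d$ by rescaled normal coordinates. On each cap, maximize $\int_{\mathbb B}P$ over the polynomials of degree at most $\lfloor s\rfloor$ such that $P(X_i)\le Y_i$ for all design points in the cap. Patch the maximizers along a partition subordinate to the cover to obtain $\wh L$, and define $\wh U$ symmetrically. This is the estimator of \cite{HVK,JMR,DNS}, transferred to the sphere.

\begin{proposition}[Pilot accuracy]\label{prop:pilot}
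W.o.p., $\|\wh L-L\|_\infty+\|\wh U-U\|_\infty\lesssim\delta\log^sN$.
\end{proposition}

\subsubsection*{Step 2: Correction of the width}
Given a current estimate $\wh W$, define the residuals
\[
S_i^-=\frac{Y_i-\wh L(X_i)}{\wh W(X_i)},\qquad S_i^+=\frac{\wh U(X_i)-Y_i}{\wh W(X_i)}.
\]
Let $\Lambda=c/(\delta\log^sN)$ with $c$ small, and let $\ell\simeq N_*^{1/(2\beta+d)}$. From one batch compute
\[
\wh M_\pm(\lambda)=\frac1n\sum_ie^{-\lambda S_i^\pm},\qquad
\rho_\pm(y)=-\int\frac{e^{-\lambda y}}{\wh M_\pm(\lambda)}\,\nu_{1,\Lambda}(\mathrm d\lambda).
\]
From another batch compute
\begin{equation}\label{eq:update}
\wh W^{\rm new}=K_\ell(\wh U-\wh L)-\frac1n\sum_iK_\ell(\cdot,X_i)\,\wh W(X_i)\{\rho_-(S_i^-)+\rho_+(S_i^+)\}.
\end{equation}
Correcting a pilot boundary by the observations near it is the principle of \cite{KT,Gay,RS}. The functions $\rho_\pm$ make such a correction possible without any knowledge of the form of the edge.

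\begin{proposition}[One correction]\label{prop:step}
Condition on the earlier batches, and suppose that the bound of Proposition~\ref{prop:pilot} holds. Suppose also that
\begin{equation}\label{eq:current}
W/\wh W=\kappa(1+t),\qquad\kappa\in[1/2,2]\text{ a constant},\qquad\|t\|_\infty\le\tau\lle\delta .
\end{equation}
Then there is a constant $\kappa'=1+\tO(\delta)$ such that, w.o.p.,
\[
\|\wh W^{\rm new}-\kappa'W\|_\infty\lle r_N+\delta\tau .
\]
If $\kappa=1$ and $\wh M_\pm$ is replaced by $\varphi_\pm$, the same bound holds with $\kappa'=1$.
\end{proposition}

We start from $\wh W=\wh U-\wh L$ and apply \eqref{eq:update} $\lceil d/(2s)\rceil$ times. In Steps 3 and 4, $\wh W$ is the last iterate.

\subsubsection*{Step 3: Estimation of the shape}
We estimate $V^\circ$ by $\wh V^\circ=\wh W^2/\int\wh W^2$. If $F$ is known, we use $\varphi_\pm$ in Step 2 and estimate $V$ by $\wh W^2/D^2$.

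\subsubsection*{Step 4: Estimation of the level when $F$ is unknown}
Divide the last batch into $k_N$ groups of size $n'\simeq N/\log^2N$. We compute one of the following statistics in each group and take the median over the groups.

If $s\ge d/4$, let $\Pi$ be the projection kernel onto the polynomials of degree at most $N^{1/d}$. The statistic is the classical average of $Y_i^2-Y_iY_{i'}\Pi(X_i,X_{i'})$ over the pairs $i\ne i'$. We multiply its median by $\wh V^\circ$ to obtain $\wh V$.

If $s<\min(1,d/4)$, put $T_i=Y_i/\wh W(X_i)$. For $j\ge0$ let $h_j=2^{1-j}$, $\eta_j=h_j^s$ and $\Lambda_j=c/\eta_j$, with $c$ small. Let $\pi_j$ be the measure of a cap of radius $h_j$, and define
\[
A_j(\lambda)=\frac1{n'(n'-1)\pi_j}\sum_{i\ne i'}\mathbf 1\{|X_i-X_{i'}|\le h_j\}\,e^{\lambda(T_i-T_{i'})}.
\]
For a large constant $C_1$, let $J$ be the largest index such that
\begin{equation}\label{eq:J}
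\eta_J\ge(\log N)^{C_1}\max\{N^{-2s/(2as+d)},\,N^{-1/4},\,r_N^{1/2}\}.
\end{equation}
With $\wh{\Var}(T)$ the sample variance in the group, the statistic is
\begin{equation}\label{eq:level}
\wh v=\wh{\Var}(T)-\frac12\sum_{j<J}\int\frac{A_j(\lambda)}{A_{j+1}(\lambda)}\,\nu_{2,\Lambda_j}(\mathrm d\lambda).
\end{equation}
We multiply its median by $\wh W^2$ to obtain $\wh V$.

\begin{proposition}[Accuracy with an unknown law]\label{prop:level}
Let $s<1$ or $s\ge d/4$. Condition on $\wh W$, and suppose that \eqref{eq:current} holds with $\tau\lle r_N$. Then, w.o.p.,
\[
\|\wh V-V\|_\infty\lle r_N+N^{-1/2}+N^{-4s/(2as+d)}.
\]
\end{proposition}

\section{Minimax rates of convergence}\label{sec:rates}

In this section $d\ge2$, $\alpha,\beta>0$ and $1\le p\le\infty$. Besides \eqref{eq:R}, we use the exponent
\[
\cR_{\rm u}(a)=\min\Big\{\cR(a),\ \frac12,\ \frac{4s}{2as+d}\Big\}.
\]

\subsection{Upper bounds}

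\begin{theorem}[Upper bounds]\label{thm:upper}
Let $0\le a<2$ and $c_0>0$.
\begin{itemize}
\item[(i)] For every $F\in\cE_a$, we have $\cL_{N,p}(V;\{F\})\lle N^{-\cR(a)}$.
\item[(ii)] We have $\cL_{N,p}(V^\circ;\cE_a)\lle N^{-\cR(a)}$.
\item[(iii)] If $s<1$ or $s\ge d/4$, then $\cL_{N,p}(V;\cE_a)\lle N^{-\cR_{\rm u}(a)}$.
\end{itemize}
\end{theorem}

\subsection{Lower bounds}

\begin{theorem}[Lower bound for a known law]\label{thm:lower}
Let $0\le a\le2$, and let $F$ be a standardized law satisfying $(\mathrm S_a)$. Then, for $T\in\{V,V^\circ\}$,
\[
\cL_{N,p}(T;\{F\})\gge N^{-\cR(a)}.
\]
In particular, for every law $F$ with mean zero and variance one,
\[
\cL_{N,p}(T;\{F\})\gge N^{-\frac{\beta(2s+d)}{d(2\beta+d)}},
\]
with constants that do not depend on $F$.
\end{theorem}

By Theorems~\ref{thm:upper}(i) and \ref{thm:lower}, $\cR(a)$ is the minimax exponent for every known law with two edges of order $a$. Moreover, $\cR(0)$ is the largest exponent that any law allows. It is attained by every known bounded law with an atom at each endpoint of its support.

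\begin{theorem}[Lower bounds for an unknown law]\label{thm:unknown}
Let $0\le a<2$, and let $c_0$ be sufficiently small in terms of $a$ and $d$. Then $\cL_{N,p}(V^\circ;\cE_a)\gge N^{-\cR(a)}$. If $s<1$ or $s\ge d/4$, then also $\cL_{N,p}(V;\cE_a)\gge N^{-\cR_{\rm u}(a)}$.
\end{theorem}

\begin{remark}[Comparison with \cite{DS}]
The lower bound of \cite{DS} constrains the smoothness of $g$ and $g^2+V$. For $\alpha=\beta$, this gives our class up to the radii. Since then $\cR(a)=\beta/(a\beta+d)>\beta/(2\beta+d)$ for $a<2$, that bound does not hold for each sub-Gaussian law separately. Our results do not contradict its exponent as a worst case over all sub-Gaussian laws.
\end{remark}

\begin{remark}[Scope]
The estimators use $\alpha,\beta,a$ and the constants of the classes, so they are not adaptive. We do not determine the logarithmic factors. We also leave open the exponent for $V$ under an unknown law when $1\le s<d/4$, a range that is empty for $d\le4$.
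\end{remark}

\subsection{Comparison with a known mean}
Let $F\in\cE_a$ be known and satisfy $(\mathrm S_a)$. If $g$ is known as well, the minimax exponent is $\beta/(a\beta+d)$. For the upper bound, subtract $g$ and apply Theorem~\ref{thm:upper}(i) with $\alpha=\beta$. For the lower bound, note that the proof of Theorem~\ref{thm:lower} takes $g=0$ when $\alpha\ge\beta$.

The ratio $(2s+d)/(as+d)$ is strictly increasing in $s$. An unknown mean therefore costs a power of $N$ if and only if $\alpha<\beta$.

\section{An example on \texorpdfstring{$\mathbb S^2$}{the two-sphere}}\label{sec:ex}

Scenario B of the simulations in \cite{DS} has $d=2$, $\alpha=1/2$ and $\beta=2$. For these indices, the bound of \cite{DS} has exponent $1/6$ for all sub-Gaussian errors, and the regular known-mean exponent is $1/3$. Table~\ref{tab} gives the exponents for two sharp-edged laws. The first column is what Proposition~\ref{prop:pilot} yields for $\wh U-\wh L$, and the other columns are minimax. With an unknown mean, no error law allows an exponent above $1/2$.

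\begin{table}[htbp]
\centering
\begin{tabular}{lcccc}
\toprule
Errors & Pilot & Known law & Unknown law in $\cE_a$ & Known law and mean\\
\midrule
Uniform ($a=1$) & $1/5$ & $2/5$ & $2/5$ & $1/2$\\
Two-point ($a=0$) & $1/4$ & $1/2$ & $1/2$ & $1$\\
\bottomrule
\end{tabular}
\medskip
\caption{Exponents for $d=2$, $\alpha=1/2$, $\beta=2$.}\label{tab}
\end{table}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
Equip the polynomials of degree at most $k_N$ with the supremum norm on $[0,\Lambda]$. By Markov's inequality for derivatives, the functional $P\mapsto P^{(\iota)}(0)$ has norm at most $(2k_N^2/\Lambda)^\iota$. The dual unit ball is the convex hull of the signed point evaluations. By Carath\'eodory's theorem, the functional is represented by a measure with the stated support and total variation. By Cauchy's estimates, $f$ differs on $[0,\Lambda]$ from its Taylor polynomial of degree $k_N$ by at most $2^{-k_N}\sup_{|z|\le2\Lambda}|f(z)|$. Integrating this remainder gives the claim.
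\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pilot}]
Fix a small $\upsilon>0$. By \eqref{eq:edge}, a fixed ball inside $\mathbb B$ contains on average at least $cN\delta^ah^d=c\log^dN$ design points with $\xi_i\le\delta$. A union bound shows that, w.o.p., these points form a $\upsilon$-net of $\mathbb B$ in every cap.

By (P3), on each cap there is a polynomial $P_0$ of the allowed degree with $L-Ch^s\le P_0\le L$. It is feasible. Let $P$ be any feasible polynomial such that $q=P-P_0$ has $\int_{\mathbb B}q\ge0$. At the points of the net, $q\le W\delta+Ch^s\lesssim h^s$. Equivalence of norms in finite dimension gives
\[
\|q\|_\infty+\|\nabla q\|_\infty\lesssim\int_{\mathbb B}|q|\le2\int_{\mathbb B}q_+\lesssim h^s+\upsilon\|\nabla q\|_\infty .
\]
For small $\upsilon$ this yields $\|q\|_\infty\lesssim h^s$. Hence a maximizer exists, and it is within $Ch^s=C\delta\log^sN$ of $L$. The argument for $U$ is the same.
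\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Taking $t=1/(1+\lambda)$ in \eqref{eq:edge} gives
\begin{equation}\label{eq:lap1}
\varphi_\pm(\lambda)\gtrsim(1+\lambda)^{-a},\qquad\lambda\ge0.
\end{equation}
The function $-\log\varphi_\pm$ is increasing and concave, and it vanishes at zero. Therefore
\begin{equation}\label{eq:lap2}
|\log\varphi_\pm((1+t)\lambda)-\log\varphi_\pm(\lambda)|\le|t|\log\big(1/\varphi_\pm(\lambda)\big),\qquad|t|\le1.
\end{equation}

\emph{Cancellation of the error law.} Put $u_-=(L-\wh L)/\wh W$ and $u_+=(\wh U-U)/\wh W$. For a fresh observation,
\[
S^-=u_-(X)+\kappa(1+t(X))\xi,\qquad S^+=u_+(X)+\kappa(1+t(X))(1-\xi).
\]
We treat both signs together and omit them. Choose $c$ in the definition of $\Lambda$ so that $\Lambda\|u\|_\infty\le1/5$, and let $\mu(z)=\int e^{-zu(x)}\dd x$. By \eqref{eq:lap1} and \eqref{eq:lap2}, uniformly in $x$ and $\lambda\in[0,\Lambda]$,
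\begin{equation}\label{eq:cond}
\E[e^{-\lambda S}\mid X=x]=e^{-\lambda u(x)}\varphi(\kappa\lambda)\,(1+O(\tau\log N)).
\end{equation}
Thus $e^{-\lambda S}$ takes values in $[0,2]$ and has mean $\mu(\lambda)\varphi(\kappa\lambda)(1+O(\tau\log N))\gtrsim\delta^a$. Recall that $N\delta^a$ is a positive power of $N$. By Bernstein's inequality, w.o.p., $\wh M(\lambda)$ has relative error $\tO((N\delta^a)^{-1/2})$ at every atom of $\nu_{1,\Lambda}$. Condition on such a value of $\wh M$. At these atoms,
\begin{equation}\label{eq:ratio}
\frac{\E[e^{-\lambda S}\mid X=x]}{\wh M(\lambda)}=\frac{e^{-\lambda u(x)}}{\mu(\lambda)}+\tO\big(\tau+(N\delta^a)^{-1/2}\big).
\end{equation}

\emph{Moments of the correction.} On the disc $|z|\le2\Lambda$ we have $|e^{-zu(x)}-1|\le e^{2/5}-1<1/2$. Hence $e^{-zu(x)}/\mu(z)$ is holomorphic and bounded by $3$ there. Its derivative at zero is $\bar u-u(x)$, where $\bar u=\int u$. The total variation of $\nu_{1,\Lambda}$ is $\tO(\delta)$, and $\delta(N\delta^a)^{-1/2}=N_*^{-1/2}$. Lemma~\ref{lem:extra} and \eqref{eq:ratio} give
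\begin{equation}\label{eq:mean}
\E[\rho(S)\mid X=x]=u(x)-\bar u+\tO(\delta\tau+N_*^{-1/2}).
\end{equation}
Since $\wh M\gtrsim\delta^a$ at the atoms, $|\rho(S)|\lle\delta^{1-a}$. Since the left side of \eqref{eq:ratio} is bounded, $\E[|\rho(S)|\mid X]\lle\delta$. Together these give
\begin{equation}\label{eq:second}
\E[\rho(S)^2\mid X]\lle\delta^{2-a}.
\end{equation}

\emph{Bias.} We have $\wh U-\wh L-\wh W(u_-+u_+)=W$, $\wh W=W/\kappa+O(\tau)$ and $\bar u_\pm=\tO(\delta)$. Put $\kappa'=1+(\bar u_-+\bar u_+)/\kappa$. By \eqref{eq:mean} and (P1), the expectation of \eqref{eq:update} is, uniformly on the sphere,
\[
K_\ell\big(W+(\bar u_-+\bar u_+)\wh W\big)+\tO(\delta\tau+N_*^{-1/2})=\kappa'W+\tO(\ell^{-\beta}+\delta\tau+N_*^{-1/2}).
\]
The last term is $\tO(r_N+\delta\tau)$.

\emph{Stochastic error.} By (P1) and \eqref{eq:second}, at a fixed point the summands in \eqref{eq:update} have size $\tO(\ell^d\delta^{1-a})$ and variance $\tO(\ell^d\delta^{2-a})$. Their centered average is a polynomial of degree at most $2\ell$. By Bernstein's inequality and (P2), its supremum norm is, w.o.p.,
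\[
\lle\Big(\frac{\ell^d}{N_*}\Big)^{1/2}+\frac{\ell^d}{N_*\delta}\simeq r_N+\frac{r_N^2}{\delta}\le2r_N .
\]
This proves the first claim.

Suppose now that $\kappa=1$ and that $\varphi$ replaces $\wh M$. By \eqref{eq:cond}, relation \eqref{eq:ratio} holds with $1$ in place of $\mu$. The terms $\bar u_\pm$ then disappear, and $\kappa'=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
If a bound holds in each group with probability at least $3/4$, it holds for the median w.o.p., by Hoeffding's inequality. It therefore suffices to study one group.

\emph{The case $s\ge d/4$.} The statistic has expectation $\int V+\|g-\Pi g\|_2^2$, and $\|g-\Pi g\|_2^2\lesssim N^{-2\alpha/d}\le N^{-1/2}$. The responses are bounded, $\|\Pi g\|_2\lesssim1$ and $\iint\Pi^2\lesssim N$. By Hoeffding's decomposition, the variance is $O(1/n'+N/n'^2)=\tO(1/N)$. Since $\|\wh V^\circ-V^\circ\|_\infty\lesssim\tau$, Chebyshev's inequality gives the claim.

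\emph{The case $s<\min(1,d/4)$: reduction.} Put $f=\kappa L/W$, $T_i^*=f(X_i)+\kappa\xi_i$ and $v=\kappa^2\Var\xi$. Then
\[
|f(x)-f(y)|\lesssim|x-y|^s,\qquad T_i=(1+t(X_i))T_i^*=T_i^*+O(\tau),\qquad V=v\wh W^2+O(\tau).
\]
We must estimate $v$. Let $\E_j$ denote expectation for two independent uniform points conditioned on $|X-X'|\le h_j$. Define
\[
q_j=\E_j(f(X)-f(X'))^2,\qquad\mu_j(z)=\E_je^{z(f(X)-f(X'))}.
\]
Since $h_0=2$, we have $\Var T^*=v+q_0/2$. Also $q_J\lesssim\eta_J^2$.

By symmetry, $\mu_j(z)=1+q_jz^2/2+O(z^3)$, so that $(\mu_j/\mu_{j+1})''(0)=q_j-q_{j+1}$. Choose $c$ so that $\Lambda_j|f(x)-f(y)|\le1/5$ whenever $|x-y|\le h_j$. As in the previous proof, $\mu_j/\mu_{j+1}$ is then holomorphic and bounded by $3$ on $|z|\le2\Lambda_j$.

\emph{Accuracy of the ratios.} Let $A_k^*$ be $A_k$ computed from the $T_i^*$. All terms are nonnegative, so $A_k(\lambda)=A_k^*(\lambda)e^{O(\lambda\tau)}$. Moreover,
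\[
\E A_k^*(\lambda)=e^{\kappa\lambda}\varphi_+(\kappa\lambda)\varphi_-(\kappa\lambda)\,\mu_k(\lambda).
\]
Let $k\in\{j,j+1\}$ and $0\le\lambda\le\Lambda_j$. The kernel of $e^{-\kappa\lambda}A_k^*(\lambda)$ is at most
\[
2\pi_k^{-1}\mathbf 1\{|X-X'|\le h_k\}\,e^{-\kappa\lambda(1-\xi)}e^{-\kappa\lambda\xi'}.
\]
Write $\varphi_\pm$ for $\varphi_\pm(\kappa\lambda)$. The second moment of the kernel is $O(\varphi_+\varphi_-/\pi_k)$. Its two conditional expectations given one observation have second moments $O(\varphi_+\varphi_-^2)$ and $O(\varphi_+^2\varphi_-)$. We have $\pi_k\simeq\eta_j^{d/s}$, and $\varphi_\pm\gtrsim\eta_j^a$ by \eqref{eq:lap1}. Hoeffding's decomposition yields
\[
\frac{\Var A_k^*(\lambda)}{(\E A_k^*(\lambda))^2}\lesssim\frac1{n'\eta_j^a}+\frac1{n'^2\eta_j^{2a+d/s}}.
\]
Formula \eqref{eq:level} involves $O(\log^3N)$ triples $(j,k,\lambda)$. By Chebyshev's inequality, with probability $1-o(1)$ all the corresponding $A_k^*(\lambda)$ lie within $\log^2N$ standard deviations of their means. If $C_1$ is large, \eqref{eq:J} makes these relative errors, and also $\Lambda_j\tau$, uniformly $o(1)$. On this event,
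\[
\frac{A_j(\lambda)}{A_{j+1}(\lambda)}=\frac{\mu_j(\lambda)}{\mu_{j+1}(\lambda)}+\tO(\vartheta_j),\qquad
\vartheta_j=\frac\tau{\eta_j}+\frac1{(N\eta_j^a)^{1/2}}+\frac1{N\eta_j^{a+d/(2s)}} .
\]

\emph{Summation over the scales.} By Lemma~\ref{lem:extra}, the $j$th integral in \eqref{eq:level} is $q_j-q_{j+1}+\tO(\eta_j^2\vartheta_j)$. With probability $1-o(1)$, we also have $\wh{\Var}(T)=\Var T^*+\tO(N^{-1/2}+\tau)$. The sum telescopes, and
\[
|\wh v-v|\lle N^{-1/2}+\tau+\eta_J^2+\sum_{j<J}\eta_j^2\vartheta_j .
\]
The first two terms of $\eta_j^2\vartheta_j$ are $O(\tau+N^{-1/2})$. The third is monotone in $j$. It is $O(1/N)$ at $j=0$, and at most $\eta_J^2$ at $j=J$ by \eqref{eq:J}. Finally, $J\lesssim\log N$ and $\eta_J^2\lle r_N+N^{-1/2}+N^{-4s/(2as+d)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Proposition~\ref{prop:pilot}, the initial estimate $\wh U-\wh L$ satisfies \eqref{eq:current} w.o.p., with $\kappa=1$ and $\tau\lle\delta$. By Proposition~\ref{prop:step} and induction, the $k$th iterate satisfies \eqref{eq:current} w.o.p.\ with $\tau\lle r_N+\delta^{k+1}$. If $F$ is known, it does so with $\kappa=1$. For $k=\lceil d/(2s)\rceil$ we have $\delta^{k+1}\le r_N$.

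The estimators of Step 3 therefore have uniform error $\tO(r_N)$ w.o.p., and Proposition~\ref{prop:level} applies to that of Step 4. Clip all estimators to $[0,R/v_0]$. The exceptional events then contribute less than every power of $N$ to the risk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to take $p=1$. We use the quantities \eqref{eq:scales} and the splitting \eqref{eq:split} at that value of $\delta$. If $a=0$, we choose $f_\delta=0$. If $a>0$, then $\int f_\delta\ge1/2$ for large $N$.

\emph{The variance functions.} Take $M\simeq b^{-d}$ disjoint caps of a small radius $b$. In the $k$th cap, let $\psi_k$ be a difference of two congruent smooth bumps, with
\[
\textstyle\int\psi_k=0,\qquad\|\psi_k\|_\infty\le1,\qquad\|\psi_k\|_1\gtrsim b^d,\qquad|\nabla^j\psi_k|\lesssim b^{-j}.
\]
For $\omega\in\{-1,1\}^M$, put $V_\omega=\sigma_\omega^2=1+\theta\sum_k\omega_k\psi_k$, where $\theta=cb^\beta$. If $c$ is small, then $\|V_\omega\|_{(\beta)}\le R$ by (P3), and $V_\omega\ge\max(v_0,1/2)$. Since $\int V_\omega=1$, the targets $V$ and $V^\circ$ coincide on this family.

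We shall draw $g$ from a prior that does not depend on $\omega$ and satisfies $\PP(\|g\|_{(\alpha)}>R)=o(1)$. Let $P_\omega$ be the resulting law of the data. Suppose that
\begin{equation}\label{eq:tv}
\operatorname{TV}(P_\omega,P_{\omega'})\le1/2\quad\text{whenever $\omega$ and $\omega'$ differ in one coordinate.}
\end{equation}
By Assouad's lemma \cite[Section 2.7]{Tsy}, every estimator then has $L^1$ risk at least of order $\theta$, on average over $g$ and a uniform $\omega$. Clipping an estimator to $[1-\theta,1+\theta]$ does not increase its loss on this family, and bounds that loss by $2\theta$. The event $\|g\|_{(\alpha)}>R$ thus contributes $o(\theta)$, and the minimax risk over $\Theta$ is at least of order $\theta$. It remains to obtain \eqref{eq:tv} with $\theta\gge r_N$.

\emph{Marked observations.} Fix neighbours $\omega,\omega'$ and put $\zeta=\sigma_\omega-\sigma_{\omega'}$. This function is supported in one cap, and $\|\zeta\|_2^2\lesssim\theta^2b^d$.

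Generate i.i.d.\ pairs $(\varepsilon_i,I_i)$ with $I_i\in\{0,1\}$ and $\PP(\varepsilon_i\in\cdot\,,\,I_i=1)=F_\delta$. Call $i$ \emph{marked} if $I_i=1$. Let $\mathcal A$ record all the $I_i$, together with $(X_i,\varepsilon_i)$ for the marked indices. Its law does not depend on $(g,\omega)$. Given $\mathcal A$, the unmarked design points are uniform, and their errors are independent with density $f_\delta/\int f_\delta$.

For $\sigma\simeq1$, the derivatives of $\sigma^{-1/2}\sqrt{f_\delta}((y-u)/\sigma)$ in $u$ and in $\sigma$ have squared $L^2(\mathrm dy)$ norm $O(\delta^{a-2})$, by \eqref{eq:split}. Integrate along a segment in $(u,\sigma)$ and then over $X$. For an unmarked observation and any function $u$, this gives
\begin{equation}\label{eq:bulk}
H^2\Big(\mathrm{Law}\big(X,\sigma_\omega(X)\varepsilon\big),\ \mathrm{Law}\big(X,u(X)+\sigma_{\omega'}(X)\varepsilon\big)\Big)\lesssim\delta^{a-2}(\|u\|_2^2+\|\zeta\|_2^2).
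\end{equation}

\emph{The case $\alpha\ge\beta$.} Take $g=0$ and $b=c_1\delta^{1/\beta}$. The probability that a marked point falls in the support of $\zeta$ is $O(N\delta^ab^d)=O(c_1^d)$. If none does, \eqref{eq:bulk} with $u=0$ bounds the conditional squared Hellinger distance by $O(N\delta^{a-2}\theta^2b^d)=O(c_1^d)$. For small $c_1$ we obtain \eqref{eq:tv}, with $\theta\simeq\delta=r_N$.

\emph{The prior when $\alpha<\beta$.} Now $s=\alpha$. Put
\[
h=(N\delta^a\log N)^{-1/d}=\delta^{1/\alpha}(\log N)^{-1/d},\qquad\gamma=h^\alpha/\log N,
\]
so that $\delta\lle\gamma\le\delta$. Fix an integer $m$ with $2m>\alpha+d/2$. Let $(e_{\ell,i})$ be an orthonormal basis of spherical harmonics, let $Z_{\ell,i}$ be independent standard normal variables, and set
\[
g=\gamma h^{d/2}\sum_{\ell,i}\big(1+h^2\ell(\ell+d-1)\big)^{-m}Z_{\ell,i}\,e_{\ell,i}.
\]
With $\Delta$ the Laplace--Beltrami operator, the Cameron--Martin norm of this field is
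\[
\|u\|_{\mathbb H}=\gamma^{-1}h^{-d/2}\|(1-h^2\Delta)^mu\|_2 .
\]
The laws of $g$ and $g-u$ have squared Hellinger distance $2(1-e^{-\|u\|_{\mathbb H}^2/8})\le\|u\|_{\mathbb H}^2/4$.

Let $g_j$ collect the degrees $2^{j-1}\le\ell<2^j$, and let $g_0$ be the constant term. By the addition formula, $\Var g_j(x)\lesssim\gamma^2(2^jh)^d(1+2^jh)^{-4m}$. The Gaussian maximal inequality and (P2) give
\[
\E\|g\|_{(\alpha)}\lesssim\sum_{j\ge0}2^{j\alpha}\E\|g_j\|_\infty\lesssim\gamma\sum_{j\ge0}\frac{2^{j\alpha}\sqrt{j+1}\,(2^jh)^{d/2}}{(1+2^jh)^{2m}}\lesssim\gamma h^{-\alpha}\sqrt{\log N}=o(1).
\]
Thus $\PP(\|g\|_{(\alpha)}>R)=o(1)$, as required.

\emph{Absorbing the change of scale.} Suppose that $u$ is a smooth function, determined by $\mathcal A$, such that
\begin{equation}\label{eq:interp}
u(X_i)=\zeta(X_i)\varepsilon_i\quad\text{for every marked }i.
\end{equation}
Under $\omega'$, write $\tilde g=g-u$. The responses are
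\[
Y_i=\begin{cases}\tilde g(X_i)+\sigma_\omega(X_i)\varepsilon_i,&i\text{ marked},\\ \tilde g(X_i)+\{u(X_i)+\sigma_{\omega'}(X_i)\varepsilon_i\},&i\text{ unmarked}.\end{cases}
\]
Given $\mathcal A$, the data are thus a function of $\tilde g$ and of the unmarked pairs $(X_i,u(X_i)+\sigma_{\omega'}(X_i)\varepsilon_i)$. Under $\omega$, they are the same function of $g$ and of the unmarked pairs $(X_i,\sigma_\omega(X_i)\varepsilon_i)$. In each case these arguments are conditionally independent. Data processing, subadditivity of $H^2$ over products and \eqref{eq:bulk} yield
\begin{equation}\label{eq:hell}
H^2\big(P_\omega(\cdot\mid\mathcal A),P_{\omega'}(\cdot\mid\mathcal A)\big)\lesssim\|u\|_{\mathbb H}^2+N_*(\|u\|_2^2+\|\zeta\|_2^2)\lesssim\|u\|_{\mathbb H}^2+N_*\theta^2b^d.
\end{equation}
The last step uses $N_*\|u\|_2^2\le N\delta^{a-2}\gamma^2h^d\|u\|_{\mathbb H}^2\le\|u\|_{\mathbb H}^2$.

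\emph{The cost of interpolation.} Put $r_{ij}=|X_i-X_j|$. For a marked $i$, let $\mathcal N_i$ be the set of marked $j\ne i$ with $r_{ij}<2h$. Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Define
\[
u_i(x)=\chi\Big(\frac{|x-X_i|^2}{h^2}\Big)\prod_{j\in\mathcal N_i}\frac{\langle x-X_j,X_i-X_j\rangle}{r_{ij}^2},\qquad u=\sum_{i\text{ marked}}\zeta(X_i)\varepsilon_i\,u_i .
\]
Such products of linear factors are classical; they serve for moment matching in \cite{AL}. The function $u_i$ equals one at $X_i$ and vanishes at every other marked point, so \eqref{eq:interp} holds.

On the ball $|x-X_i|\le h$ of $\mathbb R^{d+1}$, the $j$th linear factor is bounded by $3h/r_{ij}$, and its gradient has norm $1/r_{ij}$. Leibniz's rule gives
\[
|(1-h^2\Delta)^mu_i|\lesssim(1+|\mathcal N_i|)^{2m}\prod_{j\in\mathcal N_i}\frac{3h}{r_{ij}},
\]
and the left side vanishes outside a cap of measure $O(h^d)$. Because $(1-h^2\Delta)^m$ is a local operator, $u_i$ is orthogonal in $\mathbb H$ to $u_j$ unless $j=i$ or $j\in\mathcal N_i$. The remaining cross terms cost one more factor $1+|\mathcal N_i|$. Using $1+|\mathcal N_i|\le2^{|\mathcal N_i|}$, we obtain
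\begin{equation}\label{eq:cost}
\|u\|_{\mathbb H}^2\lesssim\gamma^{-2}\sum_{i=1}^NI_i\,\varepsilon_i^2\,\zeta(X_i)^2\prod_{j\ne i}\Big(1+CI_j\frac{h^2}{r_{ij}^2}\mathbf 1\{r_{ij}<2h\}\Big).
\end{equation}

Let $\Omega_0$ be the event that all marked points are at least $N^{-2}$ apart. Then $\PP(\Omega_0^c)\lesssim N^{2-2d}=o(1)$. On $\Omega_0$, the indicator in \eqref{eq:cost} may be restricted to $N^{-2}\le r_{ij}<2h$. Given $(X_i,\varepsilon_i,I_i)$, the factors so modified are independent. Since $d\ge2$, each has expectation at most
\[
1+C\delta^ah^2\int_{N^{-2}}^{2h}r^{d-3}\dd r\le1+C'\delta^ah^d\log N=1+\frac{C'}N .
\]
Their product has expectation at most $e^{C'}$. By \eqref{eq:split}, $\E[I_i\varepsilon_i^2]\lesssim\delta^a$, and hence
\[
\E\big[\mathbf 1_{\Omega_0}\|u\|_{\mathbb H}^2\big]\lesssim\gamma^{-2}N\delta^a\theta^2b^d\lle N_*\theta^2b^d .
\]

\emph{Choice of the resolution.} Average \eqref{eq:hell} over $\mathcal A$ and use $\operatorname{TV}\le H$. For some constant $C_2$,
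\[
\operatorname{TV}(P_\omega,P_{\omega'})\le o(1)+\big((\log N)^{C_2}N_*b^{2\beta+d}\big)^{1/2}.
\]
Take $b^{2\beta+d}=N_*^{-1}(\log N)^{-C_2-1}$. Then \eqref{eq:tv} holds and $\theta=cb^\beta\gge r_N$. The law $F$ has entered only through \eqref{eq:split}, which for $a=0$ holds with $C=2$ for every $\delta$. This proves the uniformity in $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Theorem~\ref{thm:lower}, applied to the standardized Beta$(a,a)$ law, gives the bound $N^{-\cR(a)}$ for both targets. For the other two terms of $\cR_{\rm u}(a)$ we use Le Cam's two-point method with constant variance functions.

\emph{The term $N^{-1/2}$.} Let $\xi$ equal $1/2$ with probability $t$, and have law Beta$(a,a)$ otherwise. Put $Y=D(\xi-1/2)$, where $D$ is fixed so that $\Var Y=1$ at $t=1/4$. Compare $t=1/4$ with $t=1/4+cN^{-1/2}$. Both models are admissible if $c_0$ is small. The squared Hellinger distance between the samples is $O(c^2)$, and the variances differ by $4cN^{-1/2}/3$. A small $c$ gives the bound.

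\emph{The term $N^{-4s/(2as+d)}$.} This term is needed only if $4s/(2as+d)<\min\{\cR(a),1/2\}$. That excludes $\alpha\ge\beta$, where $\cR(a)=s/(as+d)$. It also forces $d>(8-2a)s>4s$. Under the hypothesis of the theorem, we may therefore assume $s=\alpha<1$ and $d>4\alpha$.

We hide a random mean in the noise, as in \cite{WBCL,SGWH}, and let the error law differ between the hypotheses, as in \cite{KK}. Put $h=c_1N^{-2/(2a\alpha+d)}$ and $\eta=ch^\alpha$. Note that $Nh^d\to0$. Let $\mathcal P$ be a Poisson process on $\Sd$ with intensity $h^{-d}\dd x$, and define
\[
\Gamma(x)=\min\big\{1,\ (\operatorname{dist}(x,\mathcal P)/h-1)_+\big\}.
\]
This field is $h^{-1}$-Lipschitz and takes values in $[0,1]$, so $\|\Gamma\|_{(\alpha)}\lesssim h^{-\alpha}$. The law of $\Gamma(x)$ does not depend on $x$. It has atoms at $0$ and $1$, whose masses are bounded below in terms of $d$. The value $\Gamma(x)$ depends only on the points of $\mathcal P$ within distance $2h$ of $x$.

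Let the $\xi_i$ be i.i.d.\ Beta$(a,a)$, put $D=(\Var\xi_1)^{-1/2}$, and let the $\Gamma_i$ be independent copies of $\Gamma(x)$. All these variables are independent of each other, of $\mathcal P$ and of the design. Compare
\[
\mathrm H_0:\ Y_i=D(\xi_i-\tfrac12+\eta\Gamma_i),\qquad\mathrm H_1:\ Y_i=D(\xi_i-\tfrac12+\eta\Gamma(X_i)).
\]
Under $\mathrm H_1$ we have $V=1$, and $g=D\eta\Gamma$ is admissible if $c$ is small. Under $\mathrm H_0$ the mean is a small constant and $V=1+D^2\eta^2\Var\Gamma_1$. Because of the two atoms, $(\xi_1+\eta\Gamma_1)/(1+\eta)$ satisfies \eqref{eq:edge} for small $c_0$. Both hypotheses are thus admissible, and their variances differ by an amount of order $\eta^2\simeq N^{-4\alpha/(2a\alpha+d)}$.

\emph{One cluster.} Condition on the design, and join two points if their distance is at most $4h$. The connected components are independent under both hypotheses, and a singleton has the same law under both. A similar decomposition is used in \cite{AL}. We claim that a component of size $k\ge2$ has
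\begin{equation}\label{eq:cluster}
H^2\le C^k\eta^{2a}.
\end{equation}
This is trivial for $a=0$. For $a>0$, let $q_u$ be the density of $\xi_1+\eta u$, where $u\in[0,1]$, and let $\bar q=\E q_{\Gamma_1}$. After a common affine change of variables, the two joint densities differ by
\begin{equation}\label{eq:expand}
\sum_{S\subset\{1,\dots,k\},\ |S|\ge2}\E\Big[\prod_{i\in S}(q_{\Gamma(X_i)}-\bar q)(y_i)\Big]\prod_{i\notin S}\bar q(y_i).
\end{equation}
The terms with $|S|=1$ vanish because $\E q_{\Gamma(X_i)}=\bar q$.

If $0<a\le1$, then $\|q_u-\bar q\|_1\lesssim\eta^a$. Indeed, the mass within $2\eta$ of the endpoints is $O(\eta^a)$. At a distance $t>2\eta$ from them, the difference is $O(\eta t^{a-2})$, and it is zero if $a=1$. The $L^1$ norm of \eqref{eq:expand} is therefore at most $C^k\eta^{2a}$, and this norm bounds $H^2$.

If $1<a<2$, the Beta density is unimodal and bounded away from zero near its mode. Hence $q_u\lesssim q_0+q_1\lesssim\bar q$, where the second inequality uses the two atoms. Splitting the integral in the same way gives
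\[
\int\frac{(q_u-\bar q)^2}{\bar q}\lesssim\eta^a+\eta^2\int_\eta^1t^{a-3}\dd t\lesssim\eta^a .
\]
By Minkowski's inequality, \eqref{eq:expand} has norm at most $\sum_{|S|\ge2}(C\eta^a)^{|S|/2}\le C'^k\eta^a$ in $L^2$ with weight $\prod_i\bar q(y_i)^{-1}$. The square of this norm is the $\chi^2$ divergence, which bounds $H^2$. This proves \eqref{eq:cluster}.

\emph{Summation over the clusters.} Counting spanning trees shows that the expected number of components of size $k\ge2$ is at most
\[
\binom Nk k^{k-2}(Ch^d)^{k-1}\le N(C'Nh^d)^{k-1}.
\]
Since $Nh^d\to0$, the squared Hellinger distance between the two laws of the data is at most
\[
\sum_{k\ge2}N(C'Nh^d)^{k-1}C^k\eta^{2a}\lesssim N^2h^d\eta^{2a}\lesssim c_1^{2a\alpha+d}.
\]
For small $c_1$, Le Cam's inequality gives $\cL_{N,1}(V;\cE_a)\gtrsim\eta^2$.
\end{proof}

\end{document}
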